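# The Limits of Objective Perturbation for First-Order Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Jung, Lee, McMillan and Tewari used objective perturbation, a tool from differential privacy, to prove first-order regret bounds for online convex optimization. For sufficiently smooth rank-one losses in dimension $d$, with horizon $T$ and best cumulative loss at most $L$, Gamma noise gives regret $O(\sqrt{dL})$ and Gaussian noise gives $O((d\log T)^{1/4}\sqrt L)$. We show that no loss-independent random convex regularizer improves on the better of these bounds. More generally, for $\gamma$-smooth losses that each depend on $r$ linear features, the optimal regret of such algorithms is
$$\Theta(\sqrt{kL}),\qquad k=\min\Big\{\gamma,\ d,\ \sqrt{d(r+\log T)}\Big\},$$
whenever $k\le L\le e^{cd}$ and $T\ge(dL)^2$. The lower bound assumes neither privacy nor stability. For general convex losses, it shows that all of these algorithms miss the minimax regret by a factor of $d^{1/4}$.

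## 1 Introduction

Many online learning algorithms minimize the past losses plus one extra term. The term is a convex penalty in follow-the-regularized-leader (FTRL) and a random linear function in follow-the-perturbed-leader (FTPL) [9]. Objective perturbation [5, 10], a standard method in differential privacy (DP), uses both. Abernethy et al. [1] turned its privacy guarantee into *first-order* regret bounds, which scale with the loss $L_T^*$ of the best fixed decision.

Consider 1-Lipschitz, bounded, $\gamma$-smooth losses on the unit ball of $\mathbb R^d$, with Hessians of rank one. Theorem 3.2 of [1] gives expected regret
$$O\Big(\sqrt{L_T^*(\gamma+d)}\Big)\quad\text{and}\quad O\Big(\sqrt{L_T^*\big(\gamma+\sqrt{d\log T}\big)}\Big)\tag{1}$$
for Gamma and Gaussian noise respectively. The terms $d$ and $\sqrt{d\log T}$ are the usual costs of pure and approximate privacy. The rank condition also comes from the privacy analysis, and the authors suggest that it can be lifted at some cost.

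The minimax regret has none of these features. Sakaue [13] recently showed that it is $\Theta(\sqrt d+d^{1/4}\sqrt{L_T^*})$ for general convex Lipschitz losses. His algorithm adds and removes curvature in response to the data. One might therefore expect that a sharper analysis, or a better noise distribution, would make objective perturbation optimal as well.

We show that neither will. Our lower bound covers every random convex function that is chosen independently of the losses. Our contributions are the following.

- *The optimal first-order regret of this family*, up to absolute constants, as a function of dimension, horizon, rank and smoothness (Theorem 4.1). It is always attained by one of three choices: a ridge penalty, Gamma noise or Gaussian noise.
- *Tightness of both bounds in (1)*, including the factor $(\log T)^{1/4}$ and the crossover at $\log T\approx d$. Allowing rank $r$ replaces $\log T$ by $r+\log T$.
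- *A $d^{1/4}$ separation from the minimax regret* for all these algorithms (Corollary 4.2). It persists under the usual increasing regularization schedules (Corollary 4.3).
- *Stability of objective perturbation without smoothness* (Lemma 3.1), which supplies the matching upper bounds.

To our knowledge, the best earlier lower bound for this family was the minimax bound, which corresponds to $k=\sqrt d$. Our theorem leaves open the ranges $L<k$ and $L>e^{cd}$. It does not cover non-convex perturbations or sampling methods such as that of [3].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X$ for the closed unit ball of $\mathbb R^d$, and $\Psi(z)=\mathbb P(\mathcal N(0,1)>z)$. The Huber function is $\varphi(s)=s^2/4$ for $|s|\le2$ and $\varphi(s)=|s|-1$ otherwise. All hidden constants are absolute. Proofs not given in the main text are in the appendices.

### 2.1 Online learning

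A *loss* is a convex, 1-Lipschitz function $\ell:\mathbb R^d\to[0,\infty)$. It is *$\gamma$-smooth* if its gradient is $\gamma$-Lipschitz, and $\gamma=\infty$ imposes no condition. It has *rank at most $r$* if $\ell=\ell\circ P$ for an orthogonal projection $P$ of rank at most $r$. The projection may change between rounds. Such a loss has Hessians of rank at most $r$, so our lower bounds also hold under the Hessian condition of [1].

An oblivious adversary fixes $\ell_1,\ell_2,\dots$. In round $t$ the learner plays $x_t\in\mathcal X$ and then sees $\ell_t$. Put
$$\Lambda_t=\sum_{s\le t}\ell_s,\qquad L_t^*=\min_{\mathcal X}\Lambda_t,\qquad \mathsf{Regret}_t=\sum_{s\le t}\ell_s(x_s)-L_t^*.$$
A *$(T,L,r,\gamma)$-sequence* consists of at most $T$ losses, each $\gamma$-smooth and of rank at most $r$, whose best cumulative loss is at most $L$. Every prefix of such a sequence is again one.

### 2.2 Perturbed leaders and stability

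**Definition 2.1 (Perturbed leader).** Let $F(\cdot,Z):\mathcal X\to\mathbb R\cup\{+\infty\}$ be a random proper closed convex function. The associated *perturbed leader* plays
$$x_t\in\arg\min_{x\in\mathcal X}\ \Lambda_{t-1}(x)+F(x,Z_t),$$
where each $Z_t$ has the law of $Z$ and is independent of the losses. Ties may be broken by any measurable rule.

The noise may be reused or redrawn, and its law may be tuned to $d,T,L,r,\gamma$. Adding a constant to $F$ changes nothing, so in lower bounds we assume $\min_{\mathcal X}F(\cdot,Z)=0$.

**Definition 2.2 (One-step differential stability [1]).** An algorithm is DiffStable$(D_\infty^\delta)$ at level $\epsilon$ if
$$\mathbb P(x_t\in A)\le e^\epsilon\,\mathbb P(x_{t+1}\in A)+\delta$$
for all loss sequences, rounds $t$ and Borel sets $A$.

We use one standard fact repeatedly. Let $G$ be closed and $\lambda$-strongly convex, and let $f$ be convex and differentiable. If $x$ minimizes $G$ and $x'$ minimizes $G+f$, then
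$$\|x-x'\|\le\min\{\|\nabla f(x)\|,\|\nabla f(x')\|\}/\lambda.\tag{2}$$

## 3 Upper bounds

This section identifies three good perturbed leaders. The proofs are in Appendix A.

### 3.1 Key lemma

Privacy compares two output distributions in both directions, while Definition 2.2 uses only one. In that direction the curvature of the new loss can only help.

> **Algorithm 1: Objective perturbation**
>
> **Parameters:** $\epsilon\in(0,1]$; for Gaussian noise also $\delta\in(0,1]$ and $r$.
>
> 1. *Gamma noise:* draw $b\in\mathbb R^d$ with density proportional to $e^{-\epsilon\|b\|}$.
>    *Gaussian noise:* draw $b\sim\mathcal N(0,\sigma^2I)$ with $\sigma=2\big(\sqrt r+\sqrt{2\log(1/\delta)}\big)/\epsilon$.
> 2. In round $t$, play $x_t=\arg\min_{x\in\mathcal X}\Lambda_{t-1}(x)+\frac12\|x\|^2-\langle b,x\rangle$.

**Lemma 3.1.** *With Gamma noise, Algorithm 1 is DiffStable$(D_\infty^0)$ at level $\epsilon$ on all losses. With Gaussian noise, it is DiffStable$(D_\infty^\delta)$ at level $\epsilon$ on losses of rank at most $r$. Neither claim requires smoothness.*

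The proof uses the change of variables of [5, 10], which was also applied online in [14]. We only need to observe that its Jacobian determinant is at least one.

### 3.2 Three perturbed leaders

**Theorem 3.2 (First-order upper bounds).** *On $(T,L,r,\gamma)$-sequences, a suitably tuned perturbed leader has expected regret $O(\sqrt{kL}+k)$ for each of the following values of $k$:*

1. *$k=\gamma$, using a ridge penalty;*
2. *$k=d$, using Gamma noise;*
3. *$k=\sqrt{d(r+\log T)}$, using Gaussian noise.*

Part 1 is the self-bounding argument of Srebro, Sridharan and Tewari [15]. Part 2 removes both the smoothness and the rank assumption from the first bound in (1).

## 4 Lower bounds

We now show that nothing in the family beats the best of these three algorithms. We state the result, prove a lemma that converts instability into regret, and then describe the adversary. The remaining proofs are in Appendix B.

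### 4.1 Optimal regret of perturbed leaders

**Theorem 4.1 (Optimal first-order regret).** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le d$, $\gamma\in[1,\infty]$ and*
$$k=\min\Big\{\gamma,\ d,\ \sqrt{d(r+\log T)}\Big\}.$$
*Suppose that $k\le L\le e^{cd}$ and $T\ge(dL)^2$. Then*
$$\inf_{\text{perturbed leaders}}\ \ \sup_{(T,L,r,\gamma)\text{-sequences}}\mathbb E[\mathsf{Regret}]=\Theta(\sqrt{kL}).$$

Taking $r=1$ and $\gamma=\min\{d,\sqrt{d\log T}\}$ matches the smaller of the two bounds in (1). The losses in our main construction are bounded by 3 and infinitely differentiable on $\mathcal X$, so they meet the hypotheses of [1]. Taking $r=d$ and $\gamma=\infty$ gives the following.

**Corollary 4.2 (Separation from the minimax regret).** *For $d\le L\le e^{cd}$ and general losses, the best perturbed leader has worst-case expected regret $\Theta(\sqrt{dL})$. The algorithm of Sakaue [13, Theorem 1] has regret $O(d^{1/4}\sqrt L)$ on the same sequences.*

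**Corollary 4.3 (Increasing schedules).** *Suppose round $t$ uses a loss-independent convex function $F_t(\cdot,Z)$ with minimum zero, where $F_1\le F_2\le\cdots$ pointwise. An example is $F_t=\sqrt t\,F$. The lower bound of Theorem 4.1 still holds if $T\ge(2dL)^8$.*

The quantity $\min\{d,\sqrt{d\log T}\}$ also appears in nested convex body chasing. Bubeck et al. [4] show that it bounds the movement of the Steiner point, which is the mean of a linearly perturbed leader. They force movement $\Omega(d)$ by cutting off exponentially many caps. They also show that the Steiner point is optimal among memoryless selectors, relative to Hausdorff distance. Our adversary uses many shallow cuts too, but it must force regret that grows with $L$, against an arbitrary convex $F$. Nonlinear losses are essential here, since linear losses on the ball admit a dimension-free first-order bound [11].

### 4.2 Key lemma

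Let $G_t=\Lambda_{t-1}+F(\cdot,Z_t)$. The *gap* in round $t$ is
$$\Delta_t=(G_t+\ell_t)(x_t)-\min_{\mathcal X}(G_t+\ell_t)\ \ge0.$$

**Lemma 4.4.** *For every perturbed leader, loss sequence and $t$:*

1. *$\mathbb E[\mathsf{Regret}_t]\ge\sum_{s\le t}\mathbb E\Delta_s$.*
2. *If $\Lambda_t$ is $\lambda$-strongly convex on $\mathcal X$ with minimizer $\bar x$, then $\mathbb E[\mathsf{Regret}_t]\ge\frac\lambda2\mathbb E\|x_{t+1}-\bar x\|^2$.*

*Proof.* Let $\Phi_t=\mathbb E\min_{\mathcal X}(\Lambda_t+F(\cdot,Z))$, so that $\Phi_0=0$. By definition, $\mathbb E\ell_s(x_s)=\Phi_s-\Phi_{s-1}+\mathbb E\Delta_s$. Summing gives
$$\mathbb E[\mathsf{Regret}_t]=(\Phi_t-L_t^*)+\sum_{s\le t}\mathbb E\Delta_s.\tag{3}$$
Since $F\ge0$, we have $\Phi_t-L_t^*\ge\mathbb E\Lambda_t(x_{t+1})-L_t^*\ge0$. Both claims follow. ∎

Equation (3) is the standard FTRL identity [12, Lemma 7.1]. That the regret of such algorithms is nonnegative, and can be used for lower bounds, is due to Gofer and Mansour [7]; see also [8].

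### 4.3 The hard sequence

The range $k=O(\sqrt d)$ is covered by a familiar coordinatewise argument (compare [13, 15]).

**Proposition 4.5.** *Let $1\le s\le\min\{\sqrt d,L\}$. Every algorithm has expected regret at least $\sqrt{sL}/6$ on some $(dL,L,1,s)$-sequence.*

The new construction gains a further factor $\sqrt z$. Let $\eta$ be a sufficiently small absolute constant, and put $\omega=\eta^6$.

**Proposition 4.6.** *Let $n\le d$ and $M$ be positive integers, and suppose that*
$$1\le z\le\omega\sqrt n,\qquad z\sqrt d\le\omega L,\qquad p:=M\Psi(z)\le\tfrac12,\qquad \frac{dL}{\Psi(z)}\le e^{\omega n}.\tag{4}$$
*Then every perturbed leader has worst-case expected regret $\Omega\big(\sqrt{z\sqrt d\,L}\big)$ over $\big(dL/p,\ L,\ \min\{M,n\},\ 48z\sqrt d\big)$-sequences.*

*Proof sketch.* Take $n=d$ and $\lambda\approx\sqrt{z\sqrt dL}$. The adversary first supplies a $\lambda$-strongly convex quadratic with a random center. If the regret is much smaller than $\lambda$, Lemma 4.4 shows that $F$ hardly moves the minimizer. A loss with a random gradient of constant norm then creates a gap of order $1/\lambda$.

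Each of the following phases tilts the objective in a new direction, at cost $O(\lambda)$ to the comparator. The adversary then pushes the learner back with random hinge losses that vanish at the comparator. At a point of given norm, the largest of $1/\Psi(z)$ Gaussian linear forms is predictable to within $h=1/(z\sqrt n)$. A hinge therefore stops acting once the learner has retreated by $O(h)$.

About $\lambda$ hinges must act at any time to resist the tilt. So a retreat of constant length uses about $\lambda/h$ hinges and creates a total gap of order $1/h$. There are about $L/\lambda$ phases. When $n<d$, we run scaled copies of the construction in $\lfloor d/n\rfloor$ blocks. The full proof is in Appendices B.2 and B.3.

This also explains the sum $r+\log T$. The adversary needs $e^{\Theta(z^2)}$ linear forms. It can present them one per round if $\log T\gtrsim z^2$, or all at once inside a block if $r\gtrsim z^2$.

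## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\mu$ be the density of $b$, let $\ell=\ell_t$, and let $G=\Lambda_{t-1}+\frac12\|\cdot\|^2$ on $\mathcal X$. Write $x(b)$ and $x'(b)$ for the minimizers of $G-\langle b,\cdot\rangle$ and $G+\ell-\langle b,\cdot\rangle$. By regularity of Borel measures, it suffices to prove
$$\mathbb Ef(x(b))\le e^\epsilon\,\mathbb Ef(x'(b))+\delta\tag{5}$$
for continuous $f:\mathcal X\to[0,1]$.

We may assume that $\ell$ is infinitely differentiable with bounded Hessian. Indeed, mollification preserves convexity, rank and the Lipschitz constant. The mollified losses converge uniformly, so $x'(b)$ converges by strong convexity.

The map $x(\cdot)$ is the gradient of the convex conjugate $G^*$. It is Lipschitz, and its derivative $Dx$ is symmetric positive semidefinite almost everywhere. Define the Lipschitz map $U(b)=b+\nabla\ell(x(b))$. The optimality conditions give $x'(U(b))=x(b)$. Hence $b=U(b)-\nabla\ell(x'(U(b)))$, and $U$ is injective. A product of two positive semidefinite matrices has nonnegative eigenvalues, so
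$$\det DU=\det\big(I+\nabla^2\ell(x(b))\,Dx(b)\big)\ge1.$$
The change of variables formula for injective Lipschitz maps now gives
$$\mathbb Ef(x'(b))\ge\int f(x(b))\,\mu(U(b))\,db.$$

For Gamma noise, $\mu(U(b))\ge e^{-\epsilon}\mu(b)$ because $\|U(b)-b\|\le1$. This proves (5) with $\delta=0$.

For Gaussian noise, $U(b)-b$ lies in the range of a fixed projection $P$ of rank at most $r$. Let $\alpha=\sqrt r+\sqrt{2\log(1/\delta)}$. Gaussian concentration gives $\|Pb\|\le\sigma\alpha$ with probability at least $1-\delta$. On that event,
$$\mu(U(b))/\mu(b)\ge\exp\big(-\alpha/\sigma-1/(2\sigma^2)\big)\ge e^{-\epsilon}.$$
This proves (5). ∎

### A.2 Proof of Theorem 3.2

Set $\epsilon=\min\{1,\sqrt{k/L}\}$. The be-the-leader inequality [9] states that $\sum_t\ell_t(x_{t+1})\le L_T^*+\max F-\min F$.

**Part 1.** Take $F=\frac\lambda2\|x\|^2$ with $\lambda=4\gamma/\epsilon$. A nonnegative $\gamma$-smooth function on $\mathbb R^d$ satisfies $\|\nabla\ell\|^2\le2\gamma\ell$. By convexity and (2),
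$$\ell_t(x_t)-\ell_t(x_{t+1})\le\|\nabla\ell_t(x_t)\|^2/\lambda\le\tfrac\epsilon2\,\ell_t(x_t).$$
The regret is therefore at most $\epsilon L+4\gamma/\epsilon$.

**Parts 2 and 3.** Apply (5) to $f=(\ell_t-\min_{\mathcal X}\ell_t)/2$ to get $\mathbb E\ell_t(x_t)\le e^\epsilon\mathbb E\ell_t(x_{t+1})+2\delta$. Summing as in [1, Lemma 3.1] bounds the expected regret by
$$2\epsilon L+3\big(\tfrac12+2\mathbb E\|b\|\big)+2\delta T.$$
For Gamma noise, $\delta=0$ and $\mathbb E\|b\|=d/\epsilon$. For Gaussian noise with $\delta=1/T$, we have $\mathbb E\|b\|\le\sigma\sqrt d=O(k/\epsilon)$. ∎

## B Details and proofs for Section 4

For $z\ge1$ and $l\ge0$ we use the Gaussian estimates
$$\Psi(z)\ge e^{-3z^2},\qquad \Psi(z+l/z)\le e^{-l}\Psi(z),\qquad \Psi(z+5/z)-\Psi(z+6/z)\ge e^{-24}\Psi(z).\tag{6}$$
The second follows by shifting the variable of integration. The others follow from Mills' bounds, which place $\Psi(z)$ between $1/(2z)$ and $1/z$ times the Gaussian density at $z$.

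### B.1 Proof of Proposition 4.5

Let $q=\lfloor s\rfloor$ and $N=\lfloor L/q\rfloor$. For each coordinate $i\le q^2$, present $N$ losses $\varphi(3\pm qx_i)/(2q)$ with independent uniform signs. The origin has total loss $qN\le L$, so this is a $(dL,L,1,s)$-sequence.

Each loss is at least $1/q\pm x_i/2$, with equality when $|x_i|\le1/q$. The learner's expected total loss is thus at least $qN$. By Khintchine's inequality, the best point of $\{\pm1/q\}^{q^2}\times\{0\}\subset\mathcal X$ has expected total loss at most $qN-\frac q2\sqrt{N/2}$. The difference is at least $\sqrt{qL}/4\ge\sqrt{sL}/6$. ∎

### B.2 Construction for Proposition 4.6

We smooth the hinges as follows.

**Lemma B.1.** *Let $f:\mathbb R^n\to[0,\infty)$ be convex and 3-Lipschitz, and let $h>0$. There is an infinitely differentiable, convex, 3-Lipschitz, $(144/h)$-smooth function $\tilde f\ge0$, of rank at most that of $f$, such that for every $y$:*

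- *if $f$ is affine within distance $h/24$ of $y$, then $\nabla\tilde f(y)=\nabla f(y)$;*
- *if $f$ vanishes within distance $h/24$ of $y$, then $\tilde f(y)=0$.*

*Proof.* Take the Moreau envelope $\min_{y'}\{f(y')+72\|y-y'\|^2/h\}$, and convolve it with a smooth probability density supported in the ball of radius $h/48$. Both operations preserve convexity, nonnegativity, the Lipschitz constant and invariance under translations along a subspace. The envelope is $(144/h)$-smooth and lies between $0$ and $f$. Its gradient at any point is a subgradient of $f$ at a point within distance $h/48$. The two local properties follow. ∎

**Parameters.** Define
$$K=\lfloor d/n\rfloor,\qquad \kappa=\frac z{\sqrt n},\qquad h=\frac1{z\sqrt n},\qquad k_0=\frac{\sqrt K}h,\qquad \lambda=\big\lceil\sqrt{k_0L}\,\big\rceil,$$
$$J=\Big\lfloor\frac L{5\lambda}\Big\rfloor,\qquad S=\Big\lfloor\frac{\eta^2}h\Big\rfloor,\qquad m=\Big\lceil\frac{\omega\lambda\sqrt K}p\Big\rceil.$$
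Then $z\sqrt{d/2}\le k_0\le z\sqrt d\le d$, and (4) gives
$$n\ge\eta^{-12},\qquad \kappa,h\le\omega,\qquad k_0\le\eta^3\lambda,\qquad 1/\omega\le\lambda\le2\eta^3L.\tag{7}$$
In particular, rounding changes each of $\lambda,J,S,m$ by at most a factor of two.

Split the first $nK$ coordinates into $K$ blocks of size $n$. Let $\iota_a:\mathbb R^n\to\mathbb R^d$ be the isometric embedding onto block $a$, and put $\pi_a=\sqrt K\,\iota_a^\top$. Thus
$$\frac1K\sum_a\|\pi_ax\|^2\le\|x\|^2.\tag{8}$$

Fix unit vectors $w_1,\dots,w_J\in\mathbb R^n$ with pairwise inner products at most $1/2$. They can be chosen greedily, since a cap $\{\langle w,\cdot\rangle>1/2\}$ has measure at most $e^{-n/8}$ and $J\le e^{\omega n}$. Let $v_j=\frac1{2\sqrt K}\sum_a\iota_aw_j$, which has norm $1/2$.

> **Algorithm 2: The adversary** (all draws are independent)
>
> 1. Draw $g_1,\dots,g_K\sim\mathcal N(0,I_n/n)$ and set $\xi=\frac1{20\sqrt K}\sum_a\iota_ag_a$. Draw fair coins $\chi_{j,a}\in\{0,1\}$ for $j\le J$ and $a\le K$.
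> 2. **Anchor.** For each coordinate $i\le d$, present $2\lambda$ copies of $\varphi(x_i-\xi_i)$.
> 3. For each phase $j=1,\dots,J$:
>    - **Tilt.** Present $\lambda$ copies of $\varphi(3-\langle v_j,x\rangle)$.
>    - **Cut.** For each stage $i=1,\dots,S$, set $\rho_i=\eta(\frac12-5\eta)-ih$ and run $m$ *cut rounds*. In each, draw a uniform block $a$ and $\theta_1,\dots,\theta_M\sim\mathcal N(0,I_n/n)$. Let
>    $$f(y)=\max\Big(\{0\}\cup\{\langle\theta_l+\eta w_j,y\rangle-\rho_i:\ \|\theta_l\|\le2\}\Big),$$
>    and present the loss $\chi_{j,a}\,\tilde f(\pi_ax)/(3\sqrt K)$.
>    - **Untilt.** Present $\lambda$ copies of $\varphi(3+\langle v_j,x\rangle)$.
> 4. If $\|\xi\|>1/4$, replace the whole sequence by zero losses.

**Admissibility.** Every loss is convex, nonnegative, 1-Lipschitz and $48k_0$-smooth, and has rank at most $\min\{M,n\}$. The thresholds satisfy
$$\eta(\tfrac12-6\eta)\le\rho_i\le\eta(\tfrac12-5\eta),\tag{9}$$
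so all cut losses vanish at the origin. The origin therefore has total loss at most $\lambda+4\lambda J\le L$. The length is
$$2\lambda d+J(2\lambda+Sm)\le4\eta^3dL+L+\omega k_0L/p\le dL/p.$$
Every outcome thus belongs to the class in Proposition 4.6. The number of vectors $\theta_l$ drawn is at most $M\,dL/p\le e^{\omega n}$.

### B.3 Proof of Proposition 4.6

Let $R$ be the leader's worst-case expected regret over this class.

**Lemma B.2.** *If $R\le\omega\lambda$, then every cut round $t$ satisfies $\mathbb E\Delta_t\ge e^{-24}p/(160\lambda)$. The expectation is over both the learner and the adversary.*

The proposition follows from this lemma. Either $R>\omega\lambda\ge\omega\sqrt{k_0L}$, or Lemma 4.4(1) gives
$$R\ge JSm\cdot\frac{e^{-24}p}{160\lambda}\ge\frac{\eta^2\omega k_0L}{20p}\cdot\frac{e^{-24}p}{160\lambda}=\Omega\big(\sqrt{k_0L}\big).$$

*Proof of Lemma B.2.* In this proof, constants hidden by $O(\cdot)$ do not depend on $\eta$.

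Fix a cut round $t$ in phase $j$ and stage $i$. Put $w=w_j$, $\rho=\rho_i$ and $u=\xi+v_j$. Let $H$ be the sum of all earlier cut losses, ignoring line 4 of Algorithm 2. Define
$$G=F(\cdot,Z_t)+\tfrac\lambda2\|\cdot-u\|^2+H,\qquad x=\arg\min_{\mathcal X}G.$$
On $\mathcal X$ the anchor is quadratic, the tilts are affine, and each earlier tilt and untilt sum to a constant. So when $\|\xi\|\le1/4$, the function $G$ equals $G_t$ up to a constant, and $x=x_t$.

Let $a$ be the block drawn in round $t$, and put
$$y=\pi_ax,\qquad y^\circ=\pi_au=w/2+g_a/20.$$
Subscripts $0$ and $1$ on $\mathbb P$ and $\mathbb E$ denote conditioning on the value of $\chi_{j,a}$. Such conditioning at most doubles the expectation of a nonnegative variable.

**Step 1: the learner stays close to $u$.** We show that
$$\mathbb E_1\|y-y^\circ\|^2=O(\eta^2),\qquad\mathbb E_0\|y-y^\circ\|^2=O(\eta^5).\tag{10}$$

Let $\bar x$ minimize $\frac\lambda2\|\cdot-u\|^2+H$ over $\mathbb R^d$, and let $\bar y=\pi_a\bar x$. Proximal maps are nonexpansive and the origin minimizes $H$, so $\|\bar x\|\le\|u\|$.

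If $\|\xi\|\le1/4$, then $\bar x$ lies in $\mathcal X$ and minimizes $\Lambda_{t-1}$ there. By Lemma 4.4(2), this event contributes at most $2R/\lambda\le2\omega$ to $\mathbb E\|x-\bar x\|^2$. Its complement has probability $O(1/n)$ by Chebyshev's inequality. Since $\|x-\bar x\|\le1+\|u\|$, Cauchy–Schwarz bounds the contribution of the complement by $O(n^{-1/2})$. The block $a$ is uniform and independent of $(x,\bar x)$, so (7) and (8) give
$$\mathbb E\|y-\bar y\|^2=O(\omega).\tag{11}$$

Let $\mathcal R$ be the event that $\|g_a\|\le2$, that $|\langle w,g_a\rangle|\le\eta$, and that $\langle\theta,y^\circ\rangle\le\eta^2$ for every vector $\theta$ drawn in an earlier cut round. The first condition implies $0.4\le\|y^\circ\|\le0.6$. The vectors $\theta$ are independent of $y^\circ$, so
$$\mathbb P(\mathcal R^c)\le O(1/n)+1/(n\eta^2)+e^{\omega n}e^{-\eta^4n/2}=O(\eta^{10}).$$
On $\mathcal R$, every earlier $\theta$ satisfies
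$$\langle\theta+\eta w_{j'},y^\circ\rangle\le\eta^2+\eta(\tfrac14+\tfrac1{10})\le\eta(\tfrac12-7\eta)\qquad(j'<j),$$
$$\langle\theta+\eta w,(1-18\eta)y^\circ\rangle\le(1-18\eta)\,\eta(\tfrac12+2\eta)\le\eta(\tfrac12-7\eta).$$
By (9), these values lie below every threshold by at least $\eta^2>h/8$. Lemma B.1 shows that all summands of $H$ in block $a$ vanish at $(1-18\eta)y^\circ$, and that those from earlier phases vanish at $y^\circ$.

The problem defining $\bar x$ separates over blocks. Hence $\bar y$ is at least as close to $y^\circ$ as any common zero of the summands in block $a$. On $\mathcal R$, this gives $\|\bar y-y^\circ\|\le11\eta$, and also $\bar y=y^\circ$ if $\chi_{j,a}=0$. Off $\mathcal R$, comparison with the origin gives $\|\bar y-y^\circ\|\le\|y^\circ\|$. By Cauchy–Schwarz, that case contributes $O(\eta^5)$ to the second moment. Together with (11), this proves (10).

**Step 2: the learner does not get ahead of the threshold.** Define the 1-Lipschitz function $N(y)=\eta\langle w,y\rangle+\kappa\|y\|$ and the event
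$$\mathcal A=\{\|y\|\le3/4,\ N(y)<\rho-h\}.$$
We show that $\mathbb P_1(\mathcal A)=O(\eta^3)$. The idea is that on $\mathcal A$ too few cuts are active to have pushed the learner so far. We count them by leaving one out, as in the sampling lemma of geometric optimization [6].

Work under $\mathbb P_1$. Let $H_a$ be the part of $H$ that comes from phase $j$ and block $a$. Let $Q$ be the number of its summands that are positive at $x$.

Consider an earlier cut round $s$ of phase $j$, in stage $i-l$ with $l\ge0$. Let $x'$ minimize $G$ with that round's loss removed, and put $y'=\pi_ax'$. Then $(a,y')$ is independent of the block and vectors drawn in round $s$. By (2) and (7),
$$\|y-y'\|\le\sqrt K/\lambda=hk_0/\lambda\le h/24.$$

Suppose that $\mathcal A$ holds and round $s$ is counted by $Q$. By Lemma B.1, the function $f$ of round $s$ is positive somewhere within $h/12$ of $y'$. So one of its vectors satisfies $\langle\theta+\eta w,y'\rangle>\rho+lh-h/4$. Also $N(y')<\rho-h+h/24$ and $\|y'\|\le1$. Therefore
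$$\langle\theta,y'\rangle>\kappa\|y'\|+lh\ge(\kappa+lh)\|y'\|.$$
Given $(a,y')$, the probability that round $s$ draws block $a$ and such a vector is at most $M\Psi(z+l/z)/K\le pe^{-l}/K$. Summing over $s$ gives
$$\mathbb E_1[Q\mathbf 1_{\mathcal A}]\le2mp/K\le4\omega\lambda/\sqrt K.\tag{12}$$

Now let $x''$ minimize $G-H_a$, and put $y''=\pi_ax''$. A differentiable nonnegative function has zero gradient wherever it vanishes, so $\|\nabla H_a(x)\|\le Q$. By (2) and (12),
$$\mathbb E_1\big[\|y-y''\|\mathbf 1_{\mathcal A}\big]\le4\omega.$$

Deleting $H_a$ has the same effect as setting $\chi_{j,a}=0$. The law of $(y'',y^\circ)$ under $\mathbb P_1$ is thus the law of $(y,y^\circ)$ under $\mathbb P_0$. By (10), $\mathbb P_1(\|y''-y^\circ\|>\eta)=O(\eta^3)$.

If $\|y''-y^\circ\|\le\eta$ and $\mathcal R$ holds, then $\langle w,y''\rangle\ge\frac12-2\eta$. On $\mathcal A$, however, $\langle w,y\rangle<\rho/\eta\le\frac12-5\eta$. Together these force $\|y-y''\|\ge3\eta$. Markov's inequality gives
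$$\mathbb P_1(\mathcal A)\le O(\eta^3)+4\omega/(3\eta)=O(\eta^3).$$

Combining this with Step 1, the event
$$\mathcal G=\{\|\xi\|\le\tfrac14,\quad\tfrac14\le\|y\|\le\tfrac34,\quad N(y)\ge\rho-h\}$$
satisfies $\mathbb P_1(\mathcal G^c)=O(\eta^2)$.

**Step 3: the learner responds to a random gradient.** For $\theta\in\mathbb R^n$, define
$$B(\theta)=\max_{x^+\in\mathcal X}\Big\{\tfrac13\langle\iota_a\theta,x-x^+\rangle-G(x^+)+G(x)\Big\}.$$
By (2), the maximizer lies within $\|\theta\|/(3\lambda)$ of $x$. With strong convexity, this gives
$$0\le B(\theta)\le\frac{\|\theta\|^2}{18\lambda},\qquad\|\nabla B(\theta)\|\le\frac{\|\theta\|}{9\lambda}.\tag{13}$$
We claim that an independent $g\sim\mathcal N(0,I_n/n)$ satisfies
$$\mathbb E_1B(g)\ge\frac{1/20-O(\eta)}\lambda.\tag{14}$$
The argument is a finite-difference form of the Gaussian integration by parts used for smoothed potentials in [2].

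Condition on everything except $g_a$ and $g$, and let $\sigma=\lambda/(20\sqrt K)$. By (7), $\sigma\ge1$. Since $F$ and $H$ do not depend on $g_a$, we can write $G=G^-{}-\sigma\langle\iota_ag_a,\cdot\rangle$ up to a constant, with $G^-$ fixed.

The function $W(\theta)=\max_{\mathcal X}\{\langle\iota_a\theta,\cdot\rangle-G^-\}$ is convex and Lipschitz, with $\nabla W(\sigma g_a)=y/\sqrt K$. Moreover,
$$B(g)=W(\sigma g_a-g/3)-W(\sigma g_a)+\frac{\langle g,y\rangle}{3\sqrt K}.$$
The last term has mean zero. The vector $\sigma g_a-g/3$ has the law of $\sigma'g_a$, where $\sigma'=\sqrt{\sigma^2+1/9}$. Note that $\sigma'-\sigma\ge1/(20\sigma)=\sqrt K/\lambda$. Using convexity of $W$ and then removing the conditioning, we get
$$\mathbb E_1B(g)=\mathbb E_1\big[W(\sigma'g_a)-W(\sigma g_a)\big]\ge\frac{\sigma'-\sigma}{\sqrt K}\,\mathbb E_1\langle g_a,y\rangle.$$
Finally, $\mathbb E_1\langle g_a,y^\circ\rangle=1/20$, and $\mathbb E_1|\langle g_a,y-y^\circ\rangle|=O(\eta)$ by (10). This proves (14).

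**Step 4: the new cut supplies such a gradient.** Let $\hat y=y/\|y\|$, or any fixed unit vector if $y=0$. For the vectors drawn in round $t$, put $\zeta_l=\sqrt n\langle\theta_l,\hat y\rangle$. Given all the other draws, these are independent standard Gaussians. They are also independent of the components of the $\theta_l$ orthogonal to $\hat y$.

Let $\mathcal H$ be the event that one $\zeta_l$ lies in $[z+5/z,z+6/z]$ and all the others are at most $z$. This event is independent of the other draws. By (6),
$$\mathbb P(\mathcal H)\ge Me^{-24}\Psi(z)(1-p)\ge e^{-24}p/2.$$

On $\mathcal H$, call the distinguished vector $\theta$. Obtain $g$ from it by replacing its coordinate $\zeta_l$ with a fresh standard Gaussian $\zeta'$. Conditionally on $\mathcal H$, the vector $g$ is $\mathcal N(0,I_n/n)$ and independent of $(G,a)$, so (14) applies. The event
$$\mathcal E=\mathcal G\cap\{\|g\|\le3/2,\ |\zeta'|\le\eta\sqrt n\}$$
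satisfies $\mathbb P_1(\mathcal E^c\mid\mathcal H)=O(\eta^2)$.

Suppose that $\mathcal H$ and $\mathcal E$ hold and $\chi_{j,a}=1$. Then $\|\theta-g\|\le7\kappa+\eta\le2\eta$, so $\|\theta\|\le2$ and $\theta$ appears in $f$. Its affine piece has value
$$\langle\theta+\eta w,y\rangle-\rho\ge N(y)+5h\|y\|-\rho\ge h/4.$$
The pieces of the other vectors have value at most $N(y)-\rho$, which is smaller by at least $5h/4$. All pieces are 3-Lipschitz, so $f$ is affine within $h/24$ of $y$. Lemma B.1 gives $\nabla\ell_t(x)=\iota_a(\theta+\eta w)/3$.

Let $x^+$ attain the maximum in $B(\theta+\eta w)$, so that $\|x^+-x\|\le1/\lambda$. By the smoothness of $\ell_t$, and then by (13) and (7),
$$\Delta_t\ge(G+\ell_t)(x)-(G+\ell_t)(x^+)\ge B(\theta+\eta w)-\frac{24k_0}{\lambda^2}\ge B(g)-\frac{O(\eta)}\lambda.$$

By (13) and Cauchy–Schwarz, $\mathbb E_1[B(g)\mathbf 1_{\mathcal E^c}\mid\mathcal H]=O(\eta/\lambda)$. Since $\Delta_t\ge0$ always, (14) yields
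$$\mathbb E_1[\Delta_t\mid\mathcal H]\ge\frac{1/20-O(\eta)}\lambda\ge\frac1{40\lambda}$$
for small enough $\eta$. Multiplying by $\mathbb P(\chi_{j,a}=1)\,\mathbb P(\mathcal H)\ge e^{-24}p/4$ proves the lemma. ∎

### B.4 Proof of Theorem 4.1

The upper bound is Theorem 3.2, since $k\le L$. For the lower bound, let $C=48/\omega$ and $c=1/C$. If $k\le C\sqrt d$, apply Proposition 4.5 with $s=\min\{k,\sqrt d\}$.

Otherwise put $z=k/(C\sqrt d)>1$. Then $z\sqrt d\le\omega L$ and $48z\sqrt d\le\gamma$. Since $k\le d$, we also have $z\le\sqrt d/C$ and $d>C^2$. It remains to choose $n$ and $M$ in Proposition 4.6.

**Case 1: $\log T\ge6z^2$.** Take $n=d$ and $M=1$, so the losses have rank one. Clearly $z\le\omega\sqrt n$ and $p\le1/2$. By (6),
$$\log\frac{dL}{\Psi(z)}\le\log d+\frac dC+\frac{3d}{C^2}\le\frac{3d}C\le\omega n.$$
The length is at most $dL\,e^{3z^2}\le\sqrt T\cdot\sqrt T=T$.

**Case 2: $\log T<6z^2$.** From $C^2z^2\le r+\log T$ we get $r\ge C^2z^2/2$. Take $n=r$ and $M=\lfloor1/(2\Psi(z))\rfloor$. Then $z\le\omega\sqrt n$ and $1/4\le p\le1/2$. Also,
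$$\log\frac{dL}{\Psi(z)}\le\tfrac12\log T+3z^2\le6z^2\le\omega n.$$
The rank is at most $r$, and the length is at most $4dL\le T$.

In both cases (4) holds, and the regret is $\Omega(\sqrt{z\sqrt dL})=\Omega(\sqrt{kL})$. ∎

### B.5 Proof of Corollary 4.3

Let $T_0=\lfloor T^{1/4}\rfloor$. Then $T_0\ge\max\{4,(dL)^2,T^{1/8}\}$, so replacing $T$ by $T_0$ reduces $k$ by at most a constant factor. Proposition 4.5 holds for all algorithms, so only the cases that use Algorithm 2 need attention.

Build that sequence for horizon $T_0$, and precede it by $\tau$ zero losses, with $\tau$ uniform on $\{0,\dots,T_0^3-1\}$. The total length is at most $T$. Let $R$ be the worst-case expected regret over $(T,L,r,\gamma)$-sequences.

Let $\Lambda_s$ refer to the unshifted sequence, and put $\Phi_s^{(q)}=\mathbb E\min_{\mathcal X}(\Lambda_s+F_q(\cdot,Z))$. Telescoping gives (3) with $\Phi_t^{(\tau+t+1)}$ in place of $\Phi_t$, and with the extra term
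$$-\sum_{s\le t}\big(\Phi_s^{(\tau+s+1)}-\Phi_s^{(\tau+s)}\big).$$
As $q$ varies, $\Phi_s^{(q)}$ stays between $\min_{\mathcal X}\Lambda_s$ and $\max_{\mathcal X}\Lambda_s$, an interval of length at most $2s$. Averaging over $\tau$ telescopes each summand, so the extra term has mean at least $-\sum_{s\le T_0}2s/T_0^3\ge-1$.

Both parts of Lemma 4.4 therefore hold on average over $\tau$, up to an additive error of 1. Since $\omega\lambda\ge1$, the assumption $R\le\omega\lambda$ still gives (11). The rest of Lemma B.2 concerns a single round, in which we regard $\tau$ as part of $Z_t$. Hence $R+1=\Omega(\sqrt{kL})$. Proposition 4.5 with $s=1$ gives $R\ge1/6$, which absorbs the additive constant. ∎
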